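# Universal Compression of Non-Stationary Sources by Stationary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which non-stationary finite-alphabet sources are compressed to their entropy by codes built for stationary data. Call the sequence of local distributions of a source its *drift*. With no assumption on the source, we show that the Krichevsky-Trofimov (KT) Markov code has sublinear expected redundancy for every order $k_n\in\omega(1)\cap o(\log n)$ **if and only if** the source is *local* (short blocks capture its entropy) and its drift has zero entropy at every growing scale.

Local sources include all time-varying Markov and hidden Markov sources with a fixed finite state space. For a local source of finite energy, the Lempel-Ziv code LZ78 attains the entropy if and only if the drift has zero entropy at scale $\log n$. For any local source, the same condition is necessary and sufficient for unbounded-depth context tree weighting (CTW) to attain the entropy of every noisy version. Finally, on a single local finite-energy source with $d$ symbols and entropy rate $h$, CTW can absorb at most $n^{1-h/\log d+o(1)}$ local regimes, counted by mutual information. This exponent is sharp.

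## 1 Introduction

The data given to a compressor are rarely stationary. An archive moves from one file to the next, a table cycles through its columns, and a sensor log follows the time of day. General-purpose compressors have no explicit model of these effects. They pool statistics over the whole input and predict each symbol from those preceding it. This sometimes costs nothing asymptotically, and we would like to know exactly when.

The classical guarantees concern stationary sources. They cover the KT estimator [2], the incremental parsing code LZ78 [3], and CTW [4, 5]. Gray and Kieffer [6] extended the entropy ergodic theorem to asymptotically mean stationary sources. For general non-stationary sources, Kieffer [7] studied the best finite-state coding rate, and Visweswariah, Kulkarni and Verdú [8] showed that LZ78 achieves the best rate of finite-state block codes. These results do not identify the sources for which that rate is the entropy. They also give no converse for LZ78 or CTW, which can outperform every fixed finite-state code.

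A second line of work builds time variation into the code. It includes codes for piecewise stationary sources [9, 10, 11] and Leshem's predictor for sources with primitive-recursive time variation [12]. Vellambi, Cameron and Hutter [1] raised the question of how the *unmodified* codes behave on time-inhomogeneous sources. They proved that KT codes of order $k_n\in\omega(1)\cap o(\log n)$, and hence CTW, are universal for a fixed number of i.i.d. pieces.

In this work, we give necessary and sufficient conditions. Theorem 1 identifies all sources for which the conclusion of [1] holds in expectation. Apart from a locality condition, what matters is that the time variation has zero entropy. It need not be slow, piecewise constant or computable. Theorem 2 treats local sources, and shows that zero entropy at scale $\log n$ is the exact condition for LZ78 (under finite energy) and for CTW (under all levels of noise). Theorem 3 gives a sharp bound on how much further CTW can go on a single local finite-energy source.

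Zero entropy marks a similar boundary in ergodic theory. The *completely deterministic* sequences of Weiss and Kamae [13] are those that preserve normality under selection and, by Rauzy's theorem, under addition [14, 15]. Furstenberg [16] showed that zero-entropy signals can be filtered perfectly from independent noise, and Glasner and Weiss [17] showed that zero entropy passes to quasi-factors. Lemmas 3 and 1 below are finite-length relatives of these last two facts. We also use Maurey's sampling argument [18], and the observation that bounded information permits prediction from a short window [19]. The main new steps are the converses for LZ78 and CTW.

Section 2 defines the sources and codes. Section 3 contains the theorems, their proofs and some remarks, and Section 4 proves the supporting lemmas.

## 2 Notation and Problem Setup

The alphabet $\mathcal A$ has $d\ge2$ symbols, and logarithms are natural. Asymptotic notation refers to $n\to\infty$, and "whp" means with probability tending to one.

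**Definition 1.** A *source* is a sequence of distributions $P^n$ on $\mathcal A^n$, not necessarily consistent in $n$. We write $X=X_{1:n}\sim P^n$ and $h=h_n:=H(X)/n$. A *code* is a sequence of sub-probability distributions $Q^n$ on $\mathcal A^n$. It is **universal** for the source if
$$\mathbb E[-\log Q^n(X)]=nh+o(n).$$

Indices of $X$ are read modulo $n$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $Z_i:=X_{T+i}$ is a stationary process. Define
$$H_k:=H(Z_{1:k}),\qquad G_k:=H(Z_{1:k}\mid T),\qquad I_k:=H_k-G_k=I(T;Z_{1:k}).$$
Thus $I_k$ is what a window of $k$ symbols reveals about its own location. It is nondecreasing in $k$ and at most $\log n$. Both $H_k$ and $G_k$ are concave in $k$ and vanish at $k=0$, and $G_n=nh$. Hence $H_k/k$ and $G_k/k$ are nonincreasing, and for $1\le k<n$,
$$h\le\frac{G_k}{k}\le\frac{H_k}{k},\qquad H_{k+1}-H_k\le \frac{H_k}{k},\qquad G_{k+1}-G_k\ge h-\frac{k\log d}{n}.\tag{1}$$

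### 2.1 The KT, CTW and LZ78 Codes

The **KT distribution** $P_{KT}$ predicts by the add-$\frac12$ rule. It depends only on symbol counts. Appending a symbol to a string shorter than $n$ multiplies it by a factor in $[1/(2n+d),1]$. On strings of length at most $n$, the maximum i.i.d. likelihood lies between $P_{KT}$ and $d\,n^{(d-1)/2}P_{KT}$ (see [2] and [1, Thm. 1]).

The **$k$-KT distribution** codes the first $k$ symbols uniformly and then uses one KT estimator for each context in $\mathcal A^k$. For an order-$k$ kernel $q$, let $\Lambda_q(x):=-\sum_{t=1}^n\log q(x_t\mid x_{t-k:t-1})$, with cyclic indices. The preceding facts give, for every $x$ and $q$,
$$-\log P_{k\text{-}KT}(x_{1:n})\le-\sum_{t=k+1}^n\log q(x_t\mid x_{t-k:t-1})+k\log d+d^{k+1}\log(2n),\tag{2}$$
$$-\log P_{k\text{-}KT}(x_{1:n})\ge\min_q\Lambda_q(x)-k\log(2n+d).\tag{3}$$

To define **CTW** of unbounded depth, mark every word of $\mathcal A^*$ independently with probability $\frac12$, and call the marking $M$. For this code only, the past is padded with a fixed symbol instead of being read cyclically. The *leaf* of position $t$ is the shortest marked suffix of $\cdots x_{t-2}x_{t-1}$. The *path* of $t$ is the set of suffixes of its leaf. Let $P_M$ use one KT estimator for each leaf, and set $P_{CTW}(x):=\mathbb E_M P_M(x)$. Keeping only the markings that give the complete tree of depth $k$ shows that
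$$P_{CTW}(x)\ge2^{-d^{k+1}}(2n+d)^{-k}P_{k\text{-}KT}(x).\tag{4}$$

The **LZ78** code [3] parses $x$ into $c=O(n/\log n)$ phrases, all distinct except possibly the last. Each phrase extends an earlier phrase, or the empty word, by one symbol. The code length is $c\log c+O(c)=c\log n+o(n)$, uniformly in $x$.

The following upper bounds are standard.

**Proposition 1.** *Let $k\le a\log_dn$ for a constant $a<1$. The expected code lengths of $k$-KT and CTW are at most $n(H_{k+1}-H_k)+o(n)$. If $k=o(\log n)$, the same holds for LZ78.*

**Proof.** Let $q$ be the law of $Z_{k+1}$ given $Z_{1:k}$, so that $\mathbb E\Lambda_q(X)=n(H_{k+1}-H_k)$. The first claim follows from (2) and (4).

The second is Ziv's argument [21, Ch. 13]. Give each nonempty word $w$ the weight
$$\frac{d^{-\min(k,|w|)}}{|w|(|w|+1)}\prod_{i>k}q(w_i\mid w_{i-k:i-1}).$$
The weights sum to one. Jensen's inequality over the $c-1$ distinct phrases gives
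$$(c-1)\log(c-1)\le\Lambda_q(x)+ck\log d+2c\log(1+n/c)=\Lambda_q(x)+o(n).\qquad∎$$

### 2.2 Problem Statement

A *scale* is an integer sequence $k=k_n\to\infty$ with $k_n\le n$. "Scale $\log n$" means $k_n=\lceil\log n\rceil$.

**Definition 2.** A source is **local** if $\lim_{r\to\infty}\limsup_{n}\,(G_r/r-h)=0$.

In words, a coder who knows the source and the time loses little by coding long but bounded blocks separately. Every stationary source is local. So is every source with $I(X_{1:t};X_{t+1:n})\le B$ for all $t$ and $n$, since then $G_r\le rh+B+o(1)$. This covers independent symbols. It also covers Markov and hidden Markov sources with a fixed finite state space and arbitrary time-varying probabilities.

For a local source, $G_k/k=h+o(1)$ at every scale. Therefore
$$I_k=o(k)\iff H_k/k=h+o(1),\tag{5}$$
and this property passes from any scale to all larger ones.

**Definition 3.** Let $\mu^r_t$ be the law of $X_{t+1:t+r}$. The family $(\mu^r_t)$ is the **drift** of the source. The drift is **deterministic at scale $k$**, or has zero entropy at that scale, if the following holds for all $r\in\mathbb N$, all $\epsilon>0$ and all sufficiently large $n$. There is a set $\mathcal C$ of at most $e^{\epsilon k}$ sequences $\nu=(\nu_1,\dots,\nu_k)$ of distributions on $\mathcal A^r$ such that
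$$\mathbb E\Big[\min_{\nu\in\mathcal C}\frac1k\sum_{i=1}^k\|\mu^r_{T+i}-\nu_i\|_1\Big]\le\epsilon .$$

**Definition 4.** The **regime exponent** of a source is
$$\beta:=\lim_{K\to\infty}\limsup_n\frac{I_{\lceil K\log n\rceil}}{\log n}\in[0,1].$$

Informally, windows of logarithmic length distinguish $n^\beta$ kinds of location.

**Definition 5.** A source has **finite energy** [20] if there are constants $A,\kappa>0$ such that $\Pr[X_{t+1:t+j}=w\mid X_{1:t}]\le Ae^{-\kappa j}$ for all $w\in\mathcal A^j$ and $0\le t\le n-j$. For $\lambda\in(0,1)$, the **noisy version** $X^\lambda$ independently keeps each symbol of $X$ with probability $\lambda$, and otherwise replaces it by a uniform symbol.

Every noisy version has finite energy, and its entropy is at least $(1-\lambda)n\log d$.

For a finite-energy source and $s<t$, we have
$$\Pr[X_{s+1:s+j}=X_{t+1:t+j}]\le Ae^{-\kappa j}\qquad(t+j\le n),\tag{6}$$
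because, given $X_{1:t}$, only one continuation produces a match. Put $L:=2\lceil(3/\kappa)\log n\rceil$, and let $\mathcal E$ be the event that no word of length $L/2$ occurs twice in $X_{1:n}$. By (6), $\Pr[\mathcal E]=1-O(1/n)$.

Our problem is to decide, from the drift, whether each of the three codes is universal.

## 3 Main Results

**Theorem 1.** *For an arbitrary source, the following are equivalent.*

1. *The $k_n$-KT code is universal for every $k_n\in\omega(1)\cap o(\log n)$.*
2. *The source is local, and its drift is deterministic at every scale.*

**Theorem 2.** *For a local source $X$, the following are equivalent.*

- *(a) The drift is deterministic at scale $\log n$.*
- *(b) $\beta=0$.*
- *(c) The $k_n$-KT code is universal for some $k_n=o(\log n)$.*
- *(d) CTW is universal for $X^\lambda$ for every $\lambda\in(0,1)$.*
- *(e) LZ78 is universal for $X^\lambda$ for some (equivalently, every) $\lambda\in(0,1)$.*

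*These conditions imply that CTW and LZ78 are universal for $X$. If $X$ has finite energy, they hold if and only if LZ78 is universal for $X$.*

**Theorem 3.** *If CTW is universal for a local source of finite energy, then*
$$\beta\le1-\frac{\liminf_n h_n}{\log d}.\tag{7}$$
*Conversely, let $0<h<\log d$ and $0<b<1-h/\log d$. There is a finite-energy source of independent symbols, with entropy rate $h$ and $\beta=b$, for which CTW is universal.*

The idea behind these results is that a stationary model has no clock. It must infer the current regime from the data, and over a window of length $k$ this costs $I_k$ nats. Lemma 1 shows that, for a local source, the cost is negligible exactly when the drift has zero entropy.

LZ78 pays this cost again in every phrase, and its phrases have length of order $\log n$. CTW does better, because its sliding context retains the identity of the regime. However, its useful contexts carry only $\log n$ nats, and at least a fraction $h/\log d$ of these is spent on the randomness of the source. The delicate point is that CTW has infinitely many parameters, whose updates might serve as a clock. Lemma 5 excludes this by shuffling the data.

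**Proof of Theorem 1.** Assume the second statement. By Lemma 1 and (5), $H_k/k=h+o(1)$ at every scale. The first statement follows from Proposition 1 and (1).

Now assume the first statement. Let $\rho_{k,n}$ be the expected redundancy per symbol of $k$-KT. We claim that
$$\lim_{k\to\infty}\limsup_n\rho_{k,n}=0.\tag{8}$$
Otherwise there are $\epsilon>0$, orders $k^{(j)}\to\infty$ and increasing lengths $n_j\ge e^{jk^{(j)}}$ with $\rho_{k^{(j)},n_j}>\epsilon$. Setting $k_n=k^{(j)}$ for $n_j\le n<n_{j+1}$ contradicts the assumption.

Fix $k<m$, and let $\hat q$ minimize $\Lambda_q(X)$. By (3), for every $i$,
$$\mathbb E[-\log\hat q(Z_i\mid Z_{i-k:i-1})]=\tfrac1n\mathbb E\Lambda_{\hat q}(X)\le h+\rho_{k,n}+o(1).\tag{9}$$
Apply the $k$-KT code to the window $Z_{1:m}$. Since (2) holds for all kernels simultaneously, we may use it with $\hat q$. This gives
$$H_m\le m\,(h+\rho_{k,n})+k\log d+d^{k+1}\log(2m)+o(1).$$
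Divide by $m$, and let $n$, $m$ and $k$ tend to infinity in that order. By (8),
$$\lim_{m\to\infty}\limsup_n\,(H_m/m-h)=0.$$
By (1), the source is local. Since $H_k/k$ is nonincreasing, $I_k=o(k)$ at every scale. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** By Lemma 1, (a) is equivalent to $I_{\lceil\log n\rceil}=o(\log n)$. This property passes to the scales $\lceil K\log n\rceil$ for $K\ge1$, so (a) and (b) are equivalent.

Assume (b). Since $I_k$ is nondecreasing, there is a scale $k=o(\log n)$ with $I_k=o(k)$. By (1), (5) and Proposition 1, the $k$-KT, CTW and LZ78 codes are all universal for $X$. By Lemma 3, the same applies to each $X^\lambda$. Thus (b) implies (c), (d), and (e) for every $\lambda$.

Assume (c), and let $\hat q$ be the cyclic empirical kernel of order $k=k_n$. It takes at most $(n+1)^{d^{k+1}}=e^{o(n)}$ values, and (9) still holds. With $m=\lceil\log n\rceil$, we obtain
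$$H(Z_{1:m}\mid\hat q)\le k\log d+m(h+o(1)).$$
Lemma 2 gives $H_m/m=h+o(1)$, which implies (a).

Assume (d). Apply Lemma 3 and Theorem 3, whose proof does not use the present theorem. They give $\beta(X)=\beta(X^\lambda)\le\lambda$ for every $\lambda\in(0,1)$, so (b) holds.

Finally, Lemmas 3 and 4 show that (e), for a single $\lambda$, implies (b). Lemma 4 also gives the remaining implication when $X$ has finite energy. ∎

**Proof of Theorem 3.** Take the model $J=(\mathcal S,\phi)$ and the contexts $s_t$ of Lemma 5. Let $k=\lfloor\log_dn\rfloor$ and $m=\lceil K\log n\rceil\ge k$. We construct a code for $Z_{1:m}$ given $J$.

Let $\tau$ be the largest $j\in\{0,\dots,m\}$ with $Z_{1:j}\in\mathcal S$, or $-1$ if there is none. First describe the prefix of length $\min\{m,\max\{k,\tau+1\}\}$. It is a word of length $k$, a word of $\mathcal S$, or a word of $\mathcal S$ followed by one symbol. So it costs at most $\log((d+2)n)$ nats.

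At each later position $i$ we have $Z_{1:i-1}\notin\mathcal S$. The context $s_{T+i}$ therefore lies inside the window, and we code $Z_i$ with $\phi(\cdot\mid s_{T+i})$. All these positions exceed $k$, and all losses are nonnegative. Hence, by Lemma 5,
$$H(Z_{1:m}\mid J)\le\log n+O(1)+\sum_{i=k+1}^m\mathbb E[-\log\phi(Z_i\mid s_{T+i})]\le\log n+(m-k)h+o(\log n).$$
Lemma 2 and $G_m\ge mh$ now give $I_m\le\log n-kh+o(\log n)$. This proves (7).

For the converse, choose $\lambda$ so that a fixed symbol has entropy $h$ after noise. Let $p=\lceil n^b\rceil$. Repeat a template $\sigma\in\mathcal A^p$ up to length $n$, and take the noisy version.

Let $\Phi$ be a uniform phase modulo $p$, and let $W_{1:m}$ be a noisy window of the template at that phase. For $m=O(\log n)$, the laws of $Z_{1:m}$ and $W_{1:m}$ differ by $O(p/n)$ in total variation. Also $G_m=mh$. Therefore
$$I_m=I(\Phi;W_{1:m})+o(1)\le\log p+o(1).\tag{10}$$

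Choose constants with $b/(\log d-h)<a<a'<1/\log d$. Put $j=\lceil a\log n\rceil$ and $k=\lceil a'\log n\rceil$. Draw $\sigma$ uniformly, and let $f_i$ be the likelihood of $W_{1:j}$ at phase $i$. Then
$$H(\Phi\mid W_{1:j},\sigma)=\mathbb E\log(S_1+S_2)\le\mathbb E\log S_1+\mathbb E\log(1+S_2).$$
Here $S_1\ge1$ is the sum of $f_i/f_\Phi$ over phases whose windows overlap that of $\Phi$, and $S_2$ is the sum over the other phases.

Each likelihood ratio has mean one, so $\mathbb E\log S_1\le\log(2j)$. For a non-overlapping phase, $f_i$ has mean $d^{-j}$ given $\Phi$, $W_{1:j}$ and the template window at $\Phi$. Jensen's inequality gives
$$\mathbb E\log(1+S_2)\le\log2+\mathbb E(\log p-j\log d-\log f_\Phi)^+=O(\sqrt j),$$
because the variable in parentheses has negative mean and variance $O(j)$.

So some template has $I_j\ge\log p-o(\log n)$. With (10), this gives $\beta=b$. By concavity,
$$H_{k+1}-H_k\le\frac{H_k-H_j}{k-j}=h+\frac{I_k-I_j}{k-j}=h+o(1).$$
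Proposition 1 shows that CTW is universal. ∎

Several remarks are in order.

- **Independent symbols.** Let $X_t\sim\theta_t$ be independent. Then locality is automatic, and only $r=1$ needs checking in Definition 3. Theorem 1 applies whenever $\sum_t\|\theta_{t+1}-\theta_t\|_1=o(n)$, because most windows at a slow enough scale are nearly constant. This includes any $o(n)$ i.i.d. pieces of arbitrary lengths. It also applies to $\theta_t=f(\alpha t^2 \bmod 1)$ for any real $\alpha$ and any continuous $f$ on the circle, where $O(k)$ codewords suffice. For a fixed sequence $(\theta_t)$ with finitely many values, the condition is exactly complete determinism in the sense of [13].

- **Almost sure universality.** Changing one symbol changes $\log P_{k\text{-}KT}$ by $O(k\log n)$. For independent symbols, $\log P^n(X)$ is a sum of independent terms with uniformly bounded fourth moments. McDiarmid's inequality, a fourth-moment bound and the Borel-Cantelli lemma then show that the per-symbol redundancy minus its mean vanishes almost surely. So for these sources Theorem 1 also characterizes the almost sure notion of [1], and it contains the main theorem of that paper.

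- **The three classes differ.** Repeat a de Bruijn sequence of order $j=\lceil\sqrt{\log n}\rceil$ and add noise. The period is $n^{o(1)}$, so $\beta=0$ and LZ78 is universal. But $H_j=j\log d+o(1)$, so the conditions of Theorem 1 fail. The sources constructed in Theorem 3 are compressed optimally by CTW and not by LZ78. Noise removes this advantage: for any local source, CTW fails on $X^\lambda$ whenever $\lambda<\beta$.

- **No code reaches a larger scale.** If $k_n/\log n\to\infty$, every drift is deterministic at scale $k_n$, since $n$ codewords suffice. This includes all point masses, and no code is universal for all of them. Thus $\log n$ is the largest order of scale at which zero entropy can guarantee universality.

- **What remains open.** We do not give a criterion, in terms of the drift alone, for CTW on a single source with $0<\beta\le1-h/\log d$. We also do not characterize LZ78 or CTW on non-local sources.

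## 4 Auxiliary Results

Let $\psi_r$ be a continuous, concave, nondecreasing modulus of continuity for entropy on distributions over $\mathcal A^r$, in the norm $\|\cdot\|_1$, with $\psi_r(0)=0$. We use the fact that a log-likelihood ratio $\imath=\log(dP/dQ)$ satisfies
$$\mathbb E_P[\imath^+]\le D(P\|Q)+1.\tag{11}$$

**Lemma 1.** *Let $k$ be a scale. If $I_k=o(k)$, the drift is deterministic at scale $k$. For local sources, the converse also holds.*

**Proof.** Fix $r$ and $\epsilon\in(0,1)$. Take $N$ independent copies $X^{(1)},\dots,X^{(N)}$ of $X$, and let $V=(X^{(j)}_{T+1:T+k+r})_{j\le N}$. These windows are independent given $T$, so
$$I(T;V)\le N(I_k+r\log d)=o(k).$$
Let $\nu_i(V)$ be the empirical distribution of the $N$ words $X^{(j)}_{T+i+1:T+i+r}$. Put $g(t,v)=\frac1k\sum_{i=1}^k\|\mu^r_{t+i}-\nu_i(v)\|_1$. Then $\mathbb Eg(T,V)\le\sqrt{d^r/N}$. Define
$$\mathcal V_t=\{v:\ g(t,v)\le\epsilon/2,\ \ \Pr[V=v\mid T=t]\le e^{\epsilon k/2}\Pr[V=v]\}.$$
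For a large fixed $N$ and all large $n$, Markov's inequality and (11) give $\Pr[V\notin\mathcal V_T]\le\epsilon/16$. Hence, for all but a fraction $\epsilon/8$ of the times $t$, we have $\Pr[V\in\mathcal V_t\mid T=t]\ge\frac12$. For these times, $\Pr[V\in\mathcal V_t]\ge\frac12e^{-\epsilon k/2}$.

Draw $\lfloor e^{\epsilon k}\rfloor$ independent samples of $V$, and let $\mathcal C$ consist of their sequences $\nu(V)$. Each of the above sets $\mathcal V_t$ is hit with probability $1-o(1)$. The expected distortion is therefore at most $\epsilon/2+2(\epsilon/8+o(1))\le\epsilon$, so a suitable $\mathcal C$ exists.

For the converse, let $U=(U_1,\dots,U_k)$ be the nearest codeword at time $T$. Cover $Z_{1:k}$ by blocks of length $r$, and average over the $r$ offsets. This gives
$$H_k\le\epsilon k+r\log d+\frac1r\sum_{i=1}^kH(Z_{i+1:i+r}\mid U).$$
The law of $Z_{i+1:i+r}$ given $U$ is $\mathbb E[\mu^r_{T+i}\mid U]$. Its expected distance from $\mu^r_{T+i}$ is at most $2\,\mathbb E\|\mu^r_{T+i}-U_i\|_1$. Therefore
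$$\frac{H_k}{k}\le\epsilon+\frac{G_r+\psi_r(2\epsilon)}{r}+o(1).$$
Let $\epsilon\to0$ and then $r\to\infty$. Locality gives $H_k/k=h+o(1)$, and (5) applies. ∎

**Lemma 2.** *Let the source be local, and let $J$ be jointly distributed with $X$ and satisfy $H(J)=o(n)$. Then $H_m\le H(Z_{1:m}\mid J)+o(m)$ at every scale $m$.*

**Proof.** The bound $G_m\ge mh$, applied conditionally on $J$, gives $H(Z_{1:m}\mid T,J)\ge\frac mnH(X\mid J)$. Since $T$ is independent of $J$,
$$I(J;Z_{1:m})\le I(J;Z_{1:m}\mid T)\le G_m-mh+\tfrac mnH(J)=o(m).\qquad∎$$

**Lemma 3.** *If $X$ is local, then every noisy version $Y=X^\lambda$ is local, and $\beta(Y)=\beta(X)$.*

**Proof.** Primes denote quantities belonging to $Y$. Cut the cycle into $\lfloor n/r\rfloor$ blocks of length $r$ and a remainder. The sum of the block entropies minus $H(X)$ is the divergence of $P^n$ from the product of its block marginals. A memoryless channel cannot increase it. Averaging over rotations gives $G'_r/r-h'\le G_r/r-h+O(r/n)$, so $Y$ is local.

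Data processing gives $\beta(Y)\le\beta(X)$. For the reverse inequality, fix $r$, $K$ and $K_0$. Put $W_i=Y_{T+i}$, $m=\lceil K\log n\rceil$ and $W_-=W_{1-m:0}$. By (1), the bound $H'_m\le G'_m+\log n$ and locality,
$$I(T;W_{1:r}\mid W_-)=(H'_{m+r}-H'_m)-(G'_{m+r}-G'_m)\le r/K+o(1).$$
Consider the laws of $W_{1:r}$ given $(T,W_-)$ and given $W_-$. They are the images of the corresponding laws of $Z_{1:r}$ under one linear map, which is invertible because $\lambda>0$. Pinsker's inequality gives
$$I(T;Z_{1:r}\mid W_-)\le\delta+o(1),\qquad\delta:=\psi_r\big(C\sqrt{r/K}\big),\tag{12}$$
where $C$ depends only on $d$, $r$ and $\lambda$.

Let $k$ be the least multiple of $r$ with $k\ge K_0\log n$, and write $\mathcal F_i=(W_{1-m:i},Z_{1:i})$. Given $Z_{i+1:i+r}$, the block $W_{i+1:i+r}$ is independent of $(T,\mathcal F_i)$. So the chain rule gives
$$I_k\le I(T;W_-)+\sum_{i=0,r,\dots,k-r}I(T;Z_{i+1:i+r}\mid\mathcal F_i).$$
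By stationarity and (12),
$$H(Z_{i+1:i+r}\mid\mathcal F_i)\le H(Z_{1:r}\mid W_-)\le G_r+\delta+o(1).$$
By data processing and (1),
$$H(Z_{i+1:i+r}\mid T,\mathcal F_i)\ge H(Z_{i+1:i+r}\mid T,Z_{1-m:i})\ge rh-o(1).$$
Both bounds are uniform in $i$. Therefore
$$\limsup_n\frac{I_k}{\log n}\le\beta(Y)+K_0\Big(\limsup_n\,(G_r/r-h)+\delta/r\Big).$$
Let $K$, $r$ and $K_0$ tend to infinity in that order. ∎

**Lemma 4.** *If LZ78 is universal for a local source of finite energy, then $\beta=0$.*

**Proof.** Write $\bar P(w)=\Pr[Z_{1:|w|}=w]$. Fix $\eta\in(0,1)$, and put $\epsilon=\eta^2$ and $k=\lceil\eta\log n\rceil$.

*Step 1: phrases are not too rare under $\bar P$.* Call $t\le n-L$ *bad* if, for some $j\le L$, the word $w=X_{t+1:t+j}$ occurs in $X_{1:t}$ and has $\bar P(w)<n^{-1-\epsilon}$. Also call every $t>n-L$ bad.

A fixed word $w$ occurs in $X_{1:t}$ with probability at most $n\bar P(w)$. Under the product of the laws of $X_{1:t}$ and $X_{t+1:t+L}$, a time $t\le n-L$ is therefore bad with probability at most $Ln^{-\epsilon}$. Data processing gives
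$$\Pr[t\text{ is bad}]\le\frac{I(X_{1:t};X_{t+1:t+L})+\log2}{\epsilon\log n-\log L}.$$
By the chain rule and locality, these mutual informations sum to at most $nG_L-Lnh+O(L^2)=o(nL)$. So the expected number of bad times is $o(n)$.

On the event $\mathcal E$, delete the last symbol of each phrase. What remains has occurred before the phrase, so its length is less than $L$. Next, keep deleting its first symbol $X_{t+1}$ while $t$ is bad. Call the surviving interval $F$, if nonempty, a *core*. Off $\mathcal E$, use no cores. Every core satisfies $\bar P(X_F)\ge n^{-1-\epsilon}$, and the expected number of positions outside cores is $o(n)$.

*Step 2: a competing code.* For the window $X_{t+1:t+k}$, put
$$\imath_t=\log\frac{\mu^k_t(X_{t+1:t+k})}{\bar P(X_{t+1:t+k})},$$
so that $I_k=\mathbb E\,\imath_T$. In each core $F$, select a window with the largest $\imath_t$, provided that this value is positive. Let $g_F$ be that value, or zero if no window is selected.

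Encode $X$ as follows.

- Describe the cores and selected windows. They have $O(n/\log n)$ endpoints, so this costs $o(n)$.
- Code the symbols outside cores uniformly.
- Code each selected window with its true law $\mu_t^k$.
- Code the rest of each core with $\bar P$, conditioned on the selected window if there is one.

Since $\bar P$ is stationary, the core $F$ costs $-\log\bar P(X_F)-g_F$. No code has expected length below the entropy, so
$$nh\le(1+\epsilon)\,\mathbb E[c]\log n-\mathbb E\sum_Fg_F+o(n).$$
Universality means $\mathbb E[c]\log n=nh+o(n)$. Hence $\mathbb E\sum_Fg_F\le\epsilon n\log d+o(n)$.

*Step 3: bounding $I_k$.* A core contains at most $L$ windows. So windows inside cores contribute at most $L(\epsilon\log d+o(1))$ to $I_k$.

Any other window starts outside the cores or in the last $k$ positions of a core. The window at $T$ is of this kind with probability $O(\eta)+o(1)$. Moreover $\imath_T\le-\log\bar P(Z_{1:k})$, and
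$$\Pr[-\log\bar P(Z_{1:k})>k\log d+y]\le e^{-y}\qquad(y\ge0).$$
These windows therefore contribute at most $(O(\eta)+o(1))\,k\log d+1$.

Since $L/k=O(1/\eta)$, we obtain $I_k/k\le O(\eta)+o(1)$, with a constant independent of $\eta$. For $m=\lceil\log n\rceil$, locality gives
$$H_m/m\le H_k/k\le h+O(\eta)+o(1).$$
Letting $\eta\to0$ shows that the property in (5) holds at scale $\log n$, and so at all larger scales. Thus $\beta=0$. ∎

**Lemma 5.** *Suppose CTW is universal for a source of finite energy. Then there is a random model $J=(\mathcal S,\phi)$, jointly distributed with $X$, such that $H(J)=o(n)$ and*
$$\mathbb E\sum_{t=1}^n-\log\phi(X_t\mid s_t)\le nh+o(n).$$
*Here $\mathcal S$ is a suffix-closed set of at most $n$ words, $s_t$ is the shortest suffix of the cyclic past of $t$ that lies outside $\mathcal S$, and each $\phi(\cdot\mid s)$ is a distribution on $\mathcal A$.*

**Proof.** Let $\mathbb Q$ be the joint law obtained by drawing a marking $M$ from the prior and then a string from $P_M$. Let $\mathbb P$ be the joint law obtained by drawing $X\sim P^n$ and then $M$ from the posterior $\mathbb Q(\cdot\mid X)$. Probabilities and expectations refer to $\mathbb P$ unless stated otherwise.

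We have $d\mathbb P/d\mathbb Q=P^n(x)/P_{CTW}(x)$. By universality and (11), this ratio is at most $e^{\gamma n}$ whp, for every fixed $\gamma>0$. Also, $\mathbb E\log(P_M(X)/P_{CTW}(X))$ is the expected divergence of the posterior from the prior, so it is nonnegative. Hence
$$\mathbb E[-\log P_M(X)]\le nh+o(n).\tag{13}$$
We will show that almost all positions use only $o(n)$ nodes of the tree defined by $M$.

*Step 1: shuffling changes little.* Cut $\{1,\dots,n\}$ into blocks of length $\ell=\lceil\log^3n\rceil$, the last possibly shorter. Call a position *regular* unless it is among the first $L$ of its block. For a permutation $\pi$ of the blocks, let $x^\pi$ be the rearranged string.

The length-$L$ contexts of regular positions are unchanged by $\pi$, and on $\mathcal E$ they are distinct. So two regular positions share a leaf in $x$ exactly when they share one in $x^\pi$. There are $O(n/\log^2n)$ other positions, and removing one changes a KT product by a factor of at most $2n+d$. Therefore, uniformly in $M$, $\pi$ and $x\in\mathcal E$,
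$$|\log P_M(x^\pi)-\log P_M(x)|=O(n/\log n).\tag{14}$$

*Step 2: a subsample visits few nodes.* Fix $u\in(0,\frac14)$ and put $v=\lceil2un\rceil$. Let $V(M,x)$ be the number of distinct words on the paths of the first $v$ positions of $x$.

Under $\mathbb Q$, generate $x$ sequentially and reveal the status of a word only when it is first needed. Each revelation is a fresh fair coin, and each position reveals at most one marked word. Thus $V\ge4v$ requires at most $v$ marks among the first $4v$ coins. Hoeffding's inequality gives $\mathbb Q[V\ge4v]\le e^{-v/2}$.

For each $\pi$, the map $x\mapsto x^\pi$ is a bijection. So (14) gives
$$\mathbb P\big[V(M,X^\pi)\ge4v,\ \mathcal E,\ d\mathbb P/d\mathbb Q\le e^{v/4}\big]\le e^{v/4+o(n)}e^{-v/2}\to0 .$$
Hence $V(M,X^\pi)<4v$ whp, uniformly in $\pi$.

Now select each block independently with probability $u$, and let $\pi$ move the selected blocks to the front. Whp their total length is at most $v$. Let $V'$ count the distinct words of length at most $L$ on the paths of their regular positions. Then $V'<4v$ whp.

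For $|s|\le L$, let $N_s$ be the number of blocks containing a regular position whose path includes $s$. Then
$$\mathbb E[V'\mid X,M]=\sum_s\big(1-(1-u)^{N_s}\big)\ge\tfrac12\sum_s\min\{1,uN_s\}.$$
Changing the selection of one block changes $V'$ by at most $\ell(L+1)$. So the conditional variance of $V'$ is $O(n\ell L^2)=o(n^2)$. By Chebyshev's inequality, whp,
$$\sum_{|s|\le L}\min\{1,uN_s\}\le17un.\tag{15}$$

*Step 3: most leaves lie in a small tree.* Assume $\mathcal E$ and (15). Let $j_0=\lfloor\frac12\log_dn\rfloor$. Let $\mathcal B$ consist of the words with $N_s\ge1/u$ together with all words of length at most $j_0$. This set is suffix-closed. By (15), for large $n$,
$$|\mathcal B|\le18un,\qquad\sum_{s\notin\mathcal B,\ |s|\le L}N_s\le17n .$$
Words of $\mathcal B$ have length at most $L/2$. This follows from $\mathcal E$ and from $\kappa\le\log d$.

Discard any regular position whose length-$j_0$ context equals that of an earlier regular position in its block. By (6), the expected number discarded is at most $n\ell Ae^{-\kappa j_0}=o(n)$. A word $s\notin\mathcal B$ with $|s|\le L$ lies on the paths of at most $N_s$ remaining positions.

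Fix $R\in\mathbb N$. All but $17n/R$ of the remaining positions have fewer than $R$ such words on their paths. The leaf of each of these positions lies in the set $\mathcal B^+$ of words formed by prepending at most $R$ symbols to a word of $\mathcal B$. The set $\mathcal B^+$ is suffix-closed and has at most $18d^{R+1}un$ words. For large $n$, they all have length at most $L$.

We may take $R$ arbitrarily large and then $u$ arbitrarily small. A diagonal argument now gives positive numbers $\epsilon_n\to0$ and a random suffix-closed set $\mathcal B^+$, taken empty on the exceptional events, with two properties:

- It has at most $\epsilon_nn$ words, each of length at most $L$.
- Call a position *good* if it is regular and its leaf lies in $\mathcal B^+$. The expected number of positions that are not good is at most $\epsilon_nn$.

*Step 4: the model.* Let $\mathcal S$ consist of the words of $\mathcal B^+$ that have no marked suffix, counting the word itself. At a good position, $s_t$ equals the leaf. Let $\hat\theta_s$ be the empirical distribution of the symbols at good positions with leaf $s$, or the uniform distribution if there are none. Set
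$$\phi(a\mid s)=(1-\epsilon_n)\hat\theta_s(a)+\epsilon_n/d .$$

The set $\mathcal S$ can be described with $d|\mathcal S|+1$ bits. The kernel $\phi$ is then determined by $O(\epsilon_nn+1)$ counts whose sum is at most $n$. So $J$ takes $e^{o(n)}$ values, and $H(J)=o(n)$.

Maximum likelihood dominates the KT probability, and deleting positions only increases a KT product. The good positions therefore cost at most $-\log P_M(X)-n\log(1-\epsilon_n)$ in total. The other positions have expected cost at most $\epsilon_nn\log(d/\epsilon_n)=o(n)$. The claim follows from (13). ∎
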